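\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Resolving Close Peaks on a Grid:\\ The $h^{1/L}$ Barrier and Its Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fine a computational grid must be in order to deconvolve $L$ positive peaks that may be arbitrarily close to each other. Grid-based superresolution rests on the expectation that $\ell_1$-norm minimization with grid step $h$ activates nodes next to the true peaks. We prove that this fails even for exact data. For the Gaussian kernel in dimension $d\ge2$, the worst-case transport error has exact order $h^{1/L}$, and every active node can be that far from every true peak. We then show that the loss is avoidable. If the kernel is sharpened by a fixed finite-difference stencil, nonnegative least squares with the same grid step has error $O(h)$, uniformly in the locations and amplitudes, in every dimension and for a wide class of measurements. The number of nodes needed for accuracy $\Delta$ thus falls from order $\Delta^{-dL}$ to order $\Delta^{-d}$. Finally, we give an adaptive scheme that never discards a true peak, keeps a bounded number of unknowns and converges linearly down to the resolution permitted by the noise. No separation or non-degeneracy condition is assumed.
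\end{abstract}

\section{Introduction}

\subsection{Deconvolution of close peaks on discrete grids}

In fluorescence microscopy and related imaging problems, the sources that are hardest to recover are those much closer to each other than the width of the blur. We consider signals in $\Omega=[-1,1]^d$ of the form
\begin{equation}\label{eq:signal}
\mu=\sum_{l=1}^L\gamma_l\delta_{\xi_l},\qquad \gamma_l>0,\qquad \sum_l\gamma_l\le1,
\end{equation}
with distinct but otherwise arbitrary locations $\Xi=\{\xi_1,\dots,\xi_L\}$. We call this class $\mathcal M_L$. Given $f=G*\mu$, the standard reconstruction is the measure $\mu^h$ on the grid $h\Z^d\cap\Omega$ that minimizes
\begin{equation}\label{eq:lasso}
J(\nu)=\tfrac12\|G*\nu-f\|_{L^2(\R^d)}^2+\lambda\|\nu\|_{TV}.
\end{equation}
Here $\|\nu\|_{TV}$ is the $\ell_1$-norm of the coefficients. We measure errors in the flat norm
\[
\|\sigma\|_\flat=\sup\Big\{\int g\,d\sigma:\ |g|\le1,\ \operatorname{Lip}g\le1\Big\}.
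\]
On a bounded domain it is equivalent to the earth mover's distance for positive measures of equal mass.

Koulouri, Heins and Burger \cite{KHB} asked how the error of $\mu^h$ depends on the grid, which nodes are active, and whether the true peaks can be read off from them. They proved that a single peak on a line activates one or two adjacent nodes, and argued formally for a similar pattern in higher dimensions. On this basis they proposed to separate neighbouring peaks by repeatedly solving \eqref{eq:lasso}, deleting the inactive elements and refining the others. That procedure needs answers which hold uniformly as peaks approach each other:
\begin{itemize}
\item Do the active nodes remain within $O(h)$ of the true peaks, and if not, what is the true error?
\item Is there a convex problem with one unknown per node whose error is $O(h)$ on all of $\mathcal M_L$?
\item Can a scheme that deletes elements be guaranteed to converge to the true peaks?
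\end{itemize}
We answer the first question for the Gaussian kernel in dimension $d\ge2$, and the other two for general measurements in every dimension.

\subsection{Related works}

Convergence of grid solutions for a fixed signal was shown in \cite{TBR}. Duval and Peyr\'e \cite{DP} described their support on thin one-dimensional grids under a non-degeneracy condition. Continuous basis pursuit \cite{ETS} and the super-resolved Lasso \cite{PP23} reduce the grid error by adding derivatives of the kernel to the dictionary. Their guarantees \cite{DP,PP23} also assume non-degeneracy or separation.

Positive peaks can be recovered without separation. Stability to noise was studied for signals on the grid in \cite{MC} and over the continuum in \cite{DDP,PP19,Eft,KR}. In one dimension, moment comparison theorems \cite{WY} turn a data error $\varepsilon$ into a transport error $O(\varepsilon^{1/(2L)})$ for any positive reconstruction. The exponent improves to $1/(2L-1)$ when the reconstruction also has $L$ peaks; see also \cite{BGY}. Treating the $O(h^2)$ grid error as noise therefore suggests the upper bound $h^{1/L}$, and we claim little novelty for that bound. To our knowledge, it was not known that the grid error actually attains it, or that a least squares problem with one unknown per node can achieve $O(h)$ uniformly.

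Refinement around the active nodes goes back at least to \cite{MCW}. The closest rigorous work is that of Flinth, de Gournay and Weiss \cite{FGW}. They refine according to the dual constraint and prove eventual linear convergence under a non-degenerate source condition, with constants that depend on the solution. Their grids are nested, and they ask whether points can also be discarded \cite[Remark 5]{FGW}. Their setting includes signed measures and general convex data terms, which ours does not.

Our stencil is the classical spline quasi-interpolant \cite{Sch,dBF}. A related spline correction is used in nonuniform fast Fourier transforms \cite{Bey}. The idea of enlarging a polyhedral cone so that it approximates off-grid translates comes from \cite{ETS}, and our pruning rule is in the spirit of safe screening \cite{EVR}.

\subsection{Contributions}

\subsubsection{Theoretical}
\begin{itemize}
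\item We show that the worst-case error of \eqref{eq:lasso} has exact order $h^{1/L}$ (Theorem~\ref{thm:barrier}). Already for two peaks, the nearest active node can be of order $h^{-1/2}$ cells away.
\item We prove that a corrected kernel gives error $O(h)$ on all of $\mathcal M_L$ (Theorem~\ref{thm:main}). The corrected atoms are signed measures, so the usual positivity arguments do not apply. The main tool is a stability estimate for measures that are positive only above the scale $h$.
\item We show that the barycentre of a cluster then locates a peak to order $h^2/\Delta$, where $\Delta$ is the distance to its nearest neighbour.
\end{itemize}

\subsubsection{Practical}
With the corrected kernel, a solve, delete and refine iteration of the type proposed in \cite{KHB} converges linearly (Corollary~\ref{cor:simple}). A variant with locally varying cell sizes encloses all peaks at every step and reaches the optimal order $\varepsilon^{1/(2L)}$ for such enclosures (Theorem~\ref{thm:adaptive}). In both schemes the size of the convex problems is independent of the accuracy and of the separation.

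\section{Deconvolution by convex optimization}

Throughout, $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The constants $c,C,h_0>0$ depend only on $d$, $L$, the measurement operator and the order $p$ introduced below. They never depend on the locations or amplitudes.

\subsection{Measurements}

Let $Q=[-2,2]^d$ and $\Phi\sigma=\int\varphi\,d\sigma$, where $\varphi$ is a smooth map from $Q$ to a Hilbert space. The data satisfy $\|f-\Phi\mu\|\le\varepsilon\le1$. Fix an even integer $p\ge2$. Our positive results use one assumption.

\medskip\noindent\textbf{Assumption $(A_p)$.} There are a smooth weight $w:Q\to(0,\infty)$ and a smooth bi-Lipschitz map $z:Q\to\R^{d'}$ such that
\begin{equation}\label{eq:A}
\Big|\int P(z(x))\,w(x)\,d\sigma(x)\Big|\lesssim |P|\,\|\Phi\sigma\|
\end{equation}
for all signed measures $\sigma$ on $Q$ and all polynomials $P$ of degree at most $p$. Here $|P|$ is the sum of the absolute values of the coefficients.

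\medskip
The assumption holds in the following cases.
\begin{itemize}
\item \emph{Convolution.} Let $\Phi\sigma=G*\sigma$, where $G$ and all its derivatives are in $L^2(\R^d)$ and $|\widehat G|$ is bounded below on a ball about the origin. Take $z(x)=x$ and a Schwartz function $w$ that is positive on $Q$ and has spectrum in that ball. The spectrum of $Pw$ lies in the same ball, so Plancherel's theorem gives \eqref{eq:A}. This covers Gaussians, their finite mixtures, and the Airy and ideal low-pass kernels.
\item \emph{Pixels.} Let the Gaussian $e^{-|x|^2}$ be sampled on a finite set containing $\tau\{0,\dots,p\}^d$, with $\tau>0$. Take $w=e^{-|x|^2}$ and $z_i=e^{2\tau x_i}$. Then $e^{-|\tau k-x|^2}$ is a multiple of $wz^k$.
\item \emph{Fourier data.} For the coefficients with $|k|_\infty\le p$ on a torus of period greater than $4$, take $w=1$ and let $z$ consist of the sines and cosines of the lowest frequency in each coordinate.
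\end{itemize}
We write $\varrho(x,y)=|z(x)-z(y)|$. This metric is equivalent to the Euclidean one, and $\varrho(\cdot,\xi)^2$ is a quadratic polynomial in $z$ with bounded coefficients.

\subsection{Optimality conditions}

For problem \eqref{eq:lasso} we take $G(x)=(2/\pi)^{d/4}e^{-|x|^2}$, so that $H=G*G=e^{-|x|^2/2}$. Translates of $G$ are linearly independent, so $\mu^h$ is unique. For $f=G*\mu$ put
\begin{equation}\label{eq:F}
F=\lambda-H*(\mu-\mu^h).
\end{equation}
Up to the factor $-\lambda$, this is the optimality curve of \cite{KHB}. At every node $0\le F\le2\lambda$, with $F=0$ at positive coefficients and $F=2\lambda$ at negative ones. If the constraint $\nu\ge0$ is added, then $F\ge0$ at the nodes and $F=0$ on $\supp\mu^h$.

\subsection{A corrected kernel}

Let $\beta$ be the tensor product of centred B-splines of order $p$, so that
\[
\widehat\beta(\omega)=\prod_i\Big(\frac{\sin(\omega_i/2)}{\omega_i/2}\Big)^p .
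\]
It is nonnegative, it is supported in $[-p/2,p/2]^d$, and its integer translates sum to one. Take the Taylor polynomial of degree $p-2$ of $(\arcsin s/s)^p$ and substitute $s=\sin(\omega/2)$. The result is the symbol of a one-dimensional stencil. Let $(a_j)_{j\in\Z^d}$ be its tensor power. It is symmetric, sums to one and vanishes for $|j|_\infty\ge p/2$. We replace the atom $\delta_x$ by
\begin{equation}\label{eq:atom}
\psi_{h,x}=\sum_ja_j\delta_{x+hj}.
\end{equation}
For a convolution, this replaces $G$ by $\sum_ja_jG(\cdot-hj)$. The order $p=2$ changes nothing, and $p=4$ gives the stencil $(-\frac16,\frac43,-\frac16)$ in each coordinate.

The following approximation property is classical \cite{Sch,dBF}.

\begin{prop}\label{prop:consistency}
There is a constant $K$ such that, for $\xi\in\Omega$ and $h\le1/p$,
\[
\Big\|\varphi(\xi)-\sum_{k\in\Z^d}\beta(\xi/h-k)\,\Phi\psi_{h,hk}\Big\|\le Kh^p .
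\]
\end{prop}

\begin{proof}
The function $\widehat\beta$ vanishes to order $p$ on $2\pi\Z^d\setminus\{0\}$. By Poisson summation, $\sum_k\beta(x-k)P(k)=(\beta*P)(x)$ for polynomials $P$ of degree less than $p$. Since $\widehat a\,\widehat\beta=1+O(|\omega|^p)$, we obtain $\sum_k\beta(x-k)\sum_ja_jP(k+j)=P(x)$. Apply this, after scaling by $h$, to the Taylor polynomial of $\varphi$ at $\xi$. All points involved lie in $Q$ and within $O(h)$ of $\xi$.
\end{proof}

Thus every translate is, up to $O(h^p)$, a \emph{nonnegative} combination of corrected atoms.

\section{Numerical solutions in the case of close peaks}

We first determine the accuracy of the uncorrected problem.

\begin{thm}\label{thm:barrier}
Let $d\ge2$ and $L\ge2$, let $G$ be the Gaussian kernel and let $f=G*\mu$. For $h\le h_0$ with $1/h$ an integer, the following hold.
\begin{enumerate}
\item[(i)] There is a signal $\mu$ with $L$ peaks of amplitude $1/L$, at mutual distances at least $ch^{1/L}$, such that
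\[
\dist(\supp\mu^h,\Xi)\ge ch^{1/L}\qquad\text{whenever } h^2\le\lambda\le ch^{2-2/L}.
\]
\item[(ii)] We have
\[
ch^{1/L}\le\inf_{\lambda\ge h^2}\ \sup_{\mu\in\mathcal M_L}\|\mu^h-\mu\|_\flat\le Ch^{1/L},
\]
and the upper bound holds for $\lambda=h^2$.
\item[(iii)] If the constraint $\nu\ge0$ is added to \eqref{eq:lasso}, then (i) remains true, and (ii) holds with the infimum taken over all $\lambda\ge0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:barrier}. The mechanism is a moir\'e effect. A line of slope $1/N$ passes through grid nodes only at intervals $b\approx Nh$. We place the peaks on this line, each halfway between two such nodes. Using the nodes next to the peaks creates a second moment of order $h^2$ across the line. Using the distant nodes on the line, one can match all moments of order below $2L$ and leave an error of order $b^{2L}$. The minimizer prefers the distant nodes as soon as $b^{2L}\ll h^2$.

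Hence, however fine the initial uniform grid, there is a noiseless signal for which the deletion rule of \cite{KHB}, with $\lambda$ as in (i), removes every element containing a true peak in its first step. This is compatible with the single-peak theorem of \cite{KHB} and with results in which the signal stays fixed as $h\to0$.

\section{Recoveries using the corrected kernel}

Let $X$ be a set of nodes of $h\Z^d\cap[-\frac32,\frac32]^d$. We say that $X$ \emph{covers} $\Xi$ if it contains all nodes within sup-norm distance $ph/2$ of $\Xi$. The full grid always does. We solve
\begin{equation}\label{eq:nnls}
\min_{u_x\ge0}\ \Big\|\sum_{x\in X}u_x\,\Phi\psi_{h,x}-f\Big\|
\end{equation}
and return the positive measure $u=\sum_xu_x\delta_x$. A minimizer exists because finitely generated cones are closed. Let $\Delta_l$ be the distance from $\xi_l$ to the nearest other peak, with $\Delta_1=1$ if $L=1$.

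\begin{thm}\label{thm:main}
Let $d\ge1$ and assume $(A_p)$ with $p\ge2^L$. Let $\mu\in\mathcal M_L$, let $h\le h_0$, let $X$ cover $\Xi$, and put $r=\max\{h,\varepsilon^{1/p}\}$. Then every minimizer of \eqref{eq:nnls} satisfies
\begin{equation}\label{eq:main}
\|u-\mu\|_\flat\le Cr .
\end{equation}
Moreover, let $\mathcal N_l\subset X$ contain all nodes of $X$ within $\Delta_l/4$ of $\xi_l$ and none farther than $3\Delta_l/4$. Then
\begin{equation}\label{eq:bary}
\Big|\sum_{x\in\mathcal N_l}u_x-\gamma_l\Big|\le C\frac{r^2}{\Delta_l^2},\qquad
\Big|\sum_{x\in\mathcal N_l}u_x(x-\xi_l)\Big|\le C\frac{r^2}{\Delta_l}.
\end{equation}
\end{thm}

For exact data the error is $O(h)$. This is optimal, because a signal of unit mass supported at cell centres is at distance at least $h/2$ from every grid measure. The bounds \eqref{eq:bary} are a multi-peak counterpart of the second-order formulas in \cite{KHB}.

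The theorem rests on part (a) of the next estimate. Part (b) is a multivariate form of the moment comparison in \cite{WY}. It has the same proof and is used for the upper bound in Theorem~\ref{thm:barrier}.

\begin{prop}\label{prop:stability}
Assume $(A_p)$. Let $\mu\in\mathcal M_L$ and $0<r\le1$, and let $u\ge0$ be a finitely supported measure on $[-\frac32,\frac32]^d$. Suppose that either
\begin{enumerate}
\item[(a)] $p\ge2^L$, $h\le\min\{r,h_0\}$ and $\nu=\int\psi_{h,x}\,du(x)$; or
\item[(b)] $p=2L$ and $\nu=u$.
\end{enumerate}
If $\|\Phi(\nu-\mu)\|\lesssim r^p$, then $\|u-\mu\|_\flat\lesssim r$.
\end{prop}

Both results are proved in Appendix~\ref{app:stability}. The difficulty in (a) is that negative weights near one peak could conceal misplaced mass near another, and the distances between peaks may involve many different scales. We exclude this with test polynomials whose order of vanishing doubles from each peak to the next more distant one.

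\section{Adaptive superresolution for multiple peak signals}

In this section we assume a known lower bound $\gamma_l\ge\gamma>0$.

\subsection{One solve per level}

Assume $(A_p)$ with $p\ge2^L$. Let $C_0\ge p\sqrt d$ be a valid constant in \eqref{eq:main}, and put $h_{m+1}=h_m/2$ and $\rho_m=2C_0h_m/\gamma$. Choose $h_1\asymp\gamma$ with $h_1\le h_0$ and $\rho_1<1$, and let $X_1$ be the full grid. At level $m$:
\begin{enumerate}
\item[a)] Solve \eqref{eq:nnls} on $X_m$.
\item[b)] Mark the nodes $x\in X_m$ for which the closed ball $B(x,2\rho_m)$ has $u$-mass at least $\gamma/2$.
\item[c)] Let $X_{m+1}$ consist of the nodes of the next grid within $\rho_m$ of a marked node.
\end{enumerate}

\begin{cor}\label{cor:simple}
As long as $h_m^p\ge\varepsilon$, the marked nodes are within Hausdorff distance $3\rho_m$ of $\Xi$, and $|X_m|\lesssim\gamma^{-d}$.
\end{cor}

\begin{proof}
Suppose that $X_m$ covers $\Xi$, so that $\|u-\mu\|_\flat\le\gamma\rho_m/2$. Testing with $(\rho_m-|x-\xi_l|)_+$ gives $u(B(\xi_l,\rho_m))\ge\gamma/2$. Hence a node nearest to $\xi_l$ is marked, and $X_{m+1}$ covers $\Xi$. Testing with $\min\{1,\dist(x,\Xi)\}$ shows that the mass farther than $\rho_m$ from $\Xi$ is less than $\gamma/2$. So all marked nodes are within $3\rho_m$ of $\Xi$, and $X_{m+1}$ lies within $4\rho_m$ of $\Xi$. The claim follows by induction.
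\end{proof}

\subsection{Refinement down to the noise limit}

The noise condition above is restrictive. It can be removed, and the order lowered to $p=2L$, by allowing different cell sizes in different regions.

A mesh $\mathcal T$ is a finite family of closed dyadic cubes with disjoint interiors. Let $U$ be their union, and let $x_T$ and $h_T$ be the centre and side of a cube $T$. Fix a parameter $M$. We call $T$ \emph{fine} if $U$ meets at least $2p$ of the shells
\begin{equation}\label{eq:shell}
\{y:\ 2^i\le|y-x_T|<2^{i+1}\},\qquad i\in\Z,\quad 2^i\ge Mh_T .
\end{equation}
Starting from the $2^d$ unit cubes of $\Omega$, repeat the following steps.
\begin{enumerate}
\item[a)] Subdivide the cubes that are not fine until all cubes are fine.
\item[b)] For each $T$, introduce unknowns $u_{T,k}\ge0$ for the $p^d$ splines $\beta(\cdot/h_T-k)$ that do not vanish identically on $T$. Put $u(T)=\sum_ku_{T,k}$. Call $u$ \emph{feasible} if
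\[
\sum_Tu(T)\le1,\qquad
\Big\|\sum_{T,k}u_{T,k}\Phi\psi_{h_T,h_Tk}-f\Big\|\le\varepsilon+K\max_Th_T^p .
\]
\item[c)] Delete every cube $T$ for which the maximum of $u(T)$ over feasible $u$ is less than $\gamma$.
\end{enumerate}
Step c) requires one second-order cone program per cube. Let $U_m$ be the union of the cubes left after $m$ rounds.

\begin{thm}\label{thm:adaptive}
Assume $(A_p)$ with $p\ge2L$, and let $M=C_1/\gamma$ with $C_1$ sufficiently large. For every $\mu\in\mathcal M_L$ with amplitudes at least $\gamma$ and every $m\ge0$,
\begin{equation}\label{eq:enclosure}
\Xi\subset U_m\subset\Big\{x:\ \prod_{l=1}^L|x-\xi_l|^2\le C\big(2^{-m}+\varepsilon/\gamma\big)\Big\}.
\end{equation}
The mesh never has more than $C\gamma^{-C}$ cubes. The first inclusion holds for any number of peaks.
\end{thm}

The proof is in Appendix~\ref{app:adaptive}. The scheme needs only an upper bound on $L$, such as $1/\gamma$. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds, every remaining point $x$ whose nearest peak is $\xi_j$ satisfies
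\[
|x-\xi_j|\lesssim\min\Big\{(\varepsilon/\gamma)^{1/(2L)},\ \frac{(\varepsilon/\gamma)^{1/2}}{\prod_{l\ne j}|\xi_j-\xi_l|}\Big\}.
\]
This follows from \eqref{eq:enclosure}, since $|x-\xi_l|$ is at least $|x-\xi_j|$ and at least $|\xi_j-\xi_l|/2$.

The exponent $1/(2L)$ is optimal for enclosures, by the usual finite-difference example \cite{Don}. Put the masses $2^{1-2L}\binom{2L}{k}$ at the points $(k\Delta,0,\dots,0)$ for $0\le k\le2L$. Let $\mu$ consist of the odd $k$ and $\mu'$ of the even $k$. Both are probability measures, $\mu$ has $L$ peaks, and $\|\Phi(\mu-\mu')\|\lesssim\Delta^{2L}$. For $\Delta=c\varepsilon^{1/(2L)}$ and $\gamma\le2^{1-2L}$, the data $\Phi\mu$ are admissible for both signals. Any method that encloses the peaks of every admissible signal must therefore keep a point at distance $\Delta$ from $\supp\mu$.

\section{Discussion and future prospects}

The case of two peaks in the plane shows the size of the effect. To guarantee accuracy $\Delta$ from exact data, problem \eqref{eq:lasso} needs a grid of order $\Delta^{-4}$ nodes. After filtering the kernel with $(-\frac16,\frac43,-\frac16)$ in each coordinate, order $\Delta^{-2}$ nodes suffice. The adaptive scheme needs only $O(\log(1/\Delta))$ problems of bounded size.

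Several limitations remain. Our constants grow quickly with $L$, and we have not tested the schemes numerically. We do not know the smallest order $p$ for which Theorem~\ref{thm:main} holds. Theorem~\ref{thm:barrier} is a worst-case statement for the Gaussian kernel on a square grid. It does not cover $d=1$, or signed coefficients with $\lambda<h^2$. Positivity of the true signal is used throughout.

\section{Conclusions}

For close peaks, the usual grid discretization is accurate only to order $h^{1/L}$ in the worst case, and its active nodes are not a reliable guide for refinement. A fixed correction of the kernel restores accuracy $O(h)$ for all configurations. With this correction, deleting and refining elements becomes a provably convergent method of superresolution that needs no separation between the peaks.

\appendix

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

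Steps 1 to 4 and Step 6 apply with or without the sign constraint.

\emph{Step 1: the signal.} Let $\mathbf c(s)=(1,s,\dots,s^{2L-1})$. The vector $L^{-1}\sum_{l=1}^L\mathbf c(l)$ is interior to the convex cone generated by $\mathbf c([0,L+1])$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree less than $2L$ that is nonnegative on this interval and has $L$ interior, hence double, zeros.

An interior point is interior to the cone of finitely many generators, and it remains so when these are moved slightly. For a large integer $M_0$, our vector is therefore interior to the cone generated by $\mathbf c((k-\frac12)/M_0)$, $0\le k\le k_0:=M_0(L+1)$. It is then a strictly positive combination of all these generators, and $k_0+1\ge2L$. With $\tau_l=M_0l+\frac12$, an affine change of variable gives weights $\omega_k>0$ such that
\begin{equation}\label{eq:quad}
\sum_{k=0}^{k_0}\omega_kk^n=\frac1L\sum_{l=1}^L\tau_l^n,\qquad0\le n<2L.
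\end{equation}

For an integer $N\ge1$ put $b=h\sqrt{N^2+1}$. We use the orthonormal coordinates $(t,y)\in\R\times\R^{d-1}$ given by
\[
t=\frac{Nx_1+x_2}{\sqrt{N^2+1}},\qquad y_1=\frac{Nx_2-x_1}{\sqrt{N^2+1}},\qquad y_i=x_{i+1}\quad(i\ge2).
\]
We always take $b\le b_0$, a small constant, so that all points constructed below lie in $\Omega$. The points $(kb,0)$ are nodes. Set
\[
\mu=\frac1L\sum_{l=1}^L\delta_{(\tau_lb,0)} .
\]
Every node satisfies $t+Ny_1\in b\Z$. A node within $b/4$ of $\Xi$ has $\dist(t,b\Z)\ge b/4$, and hence $N|y_1|\ge b/4$. Thus
\begin{equation}\label{eq:moire}
|y_1|\ge h/4\quad\text{at every node within $b/4$ of $\Xi$.}
\end{equation}

\emph{Step 2: an energy estimate.} In these coordinates let $e_\alpha=(t,y)^\alpha e^{-|x|^2/2}/\sqrt{\alpha!}$ and $m(\sigma)=(\int e_\alpha\,d\sigma)_\alpha$. Since $H(x-x')=\sum_\alpha e_\alpha(x)e_\alpha(x')$, we have $\|G*\sigma\|=\|m(\sigma)\|_{\ell^2}$. Define
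\[
\eta=e^{-|x|^2/2}\sum_{k<L}\frac{(t^2/2)^k}{k!}=\sum_\alpha q_\alpha e_\alpha .
\]
On the line $y=0$ this is the Gaussian limit certificate of \cite{DDP}. The only nonzero coefficients are $q_{(2k,0)}>0$ for $k<L$. Moreover $0<\eta\le1$, and $1-\eta\asymp t^{2L}+|y|^2$ on $\Omega$.

As in the Bregman distance estimates of \cite{BO}, put
\[
D(\nu)=\|\nu\|_{TV}-\int\eta\,d\nu\ \ge\int(1-\eta)\,d|\nu| .
\]
Expanding the square shows that $J$ differs by a constant from
\[
\widetilde J(\nu)=\tfrac12\|m(\nu-\mu)+\lambda q\|^2+\lambda D(\nu)\ge0 .
\]

We look for $\nu_0=\sum_{k=0}^{k_0}c_k\delta_{(kb,0)}$ such that the coordinates $(n,0)$, $n<2L$, of $m(\nu_0-\mu)+\lambda q$ vanish. This means
\[
\sum_kc_ke^{-k^2b^2/2}k^n=\frac1L\sum_le^{-\tau_l^2b^2/2}\tau_l^n-\lambda q_{(n,0)}\sqrt{n!}\,b^{-n}.
\]
The right side differs from that of \eqref{eq:quad} by $O(b^2+\lambda b^{2-2L})$, and the matrix $(k^n)$ has rank $2L$. For small constants $b_0$ and $\kappa$, there is thus a solution with all $c_k\asymp1$ whenever $\lambda\le\kappa b^{2L-2}$.

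Both $\nu_0$ and $\mu$ lie on $y=0$, within $O(b)$ of the origin. The remaining coordinates therefore have norm $O(b^{2L})$, and $D(\nu_0)\lesssim b^{2L}$. With $v=m(\mu^h-\mu)+\lambda q$, we conclude that
\begin{equation}\label{eq:energy}
\tfrac12\|v\|^2+\lambda D(\mu^h)\le\widetilde J(\nu_0)\lesssim b^{4L}+\lambda b^{2L}
\qquad(0\le\lambda\le\kappa b^{2L-2}).
\end{equation}

\emph{Step 3: proof of (i).} Let $\theta\le1/8$ be a small constant to be fixed below. In this step and in Step 5, implicit constants do not depend on $\theta$, while $h_0$ may. Consecutive values of $b$ differ by at most $h$, and $L\ge2$. We can therefore choose $N\ge1/\theta$ such that
\[
\tfrac12(\theta h)^{1/L}\le b\le(\theta h)^{1/L}.
\]
Let $h^2\le\lambda\le\lambda_1:=\kappa b^{2L-2}$. Then \eqref{eq:energy} gives $\widetilde J(\nu_0)\lesssim\theta^2\lambda h^2$ and $\|v\|\lesssim\theta\lambda$.

The function \eqref{eq:F} equals
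\[
F=\lambda(1-\eta)+V,\qquad V=\sum_\alpha v_\alpha e_\alpha .
\]
The map $x\mapsto(e_\alpha(x))_\alpha$ has bounded derivatives in $\ell^2$. Hence $V$ and each of its derivatives are $O(\theta\lambda)$. For small $\theta$ this gives $F<2\lambda$, so $\mu^h\ge0$ and $F=0$ on its support. By convexity of the data term,
\[
\int F\,d\nu_0=\int F\,d(\nu_0-\mu^h)\le J(\nu_0)-J(\mu^h)\le\widetilde J(\nu_0).
\]
Since $F\ge0$ at the nodes and $c_k\asymp1$, we obtain $0\le F(kb,0)\lesssim\theta^2\lambda h^2$ for $0\le k\le k_0$. Interpolating at $2L$ of these nodes, with the usual remainder, gives
\begin{equation}\label{eq:online}
|F(t,0)|\lesssim\theta^2\lambda h^2+\lambda b^{2L}\lesssim\theta^2\lambda h^2,
\qquad t\in I:=[-b,(k_0+1)b].
\end{equation}

By uniqueness of $\mu^h$, the function $F$ is even in $y_2,\dots,y_{d-1}$. Put $A(t)=\partial_{y_1}F(t,0)$. For $t\in I$ and $(t,y)\in\Omega$,
\begin{equation}\label{eq:across}
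F(t,y)-F(t,0)-A(t)y_1=\lambda\eta(t,0)\big(1-e^{-|y|^2/2}\big)+O(\theta\lambda|y|^2)\asymp\lambda|y|^2 .
\end{equation}

To bound $A$, move the node $(kb,0)$ by $\lceil\theta N\rceil$ grid steps in either $x_1$-direction. This gives nodes with $t=kb\mp N\zeta$ and $y=(\pm\zeta,0,\dots,0)$, where $\theta h/2\le\zeta\le2\theta h$ and $N\zeta\le b/4$. Since $F\ge0$ there, \eqref{eq:online} and \eqref{eq:across} imply
\[
A(kb-N\zeta)\ge-C\theta\lambda h,\qquad A(kb+N\zeta)\le C\theta\lambda h .
\]
By continuity there is a point $t_k$ within $b/4$ of $kb$ with $|A(t_k)|\le C\theta\lambda h$. These points are at least $b/2$ apart. Interpolating at $L$ of them gives
\[
|A|\lesssim\theta\lambda h+\lambda b^L\lesssim\theta\lambda h\quad\text{on }I .
\]
Consequently, for $t\in I$ and $(t,y)\in\Omega$,
\[
F(t,y)\ge\lambda\big(c|y|^2-C\theta h|y|-C\theta^2h^2\big).
\]
For small $\theta$ this is positive whenever $|y|\ge h/4$. By \eqref{eq:moire}, no node within $b/4$ of $\Xi$ is active, which proves (i). Testing with $(b/4-\dist(x,\Xi))_+$ also gives $\|\mu^h-\mu\|_\flat\ge b/4$.

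\emph{Step 4: larger $\lambda$.} Let $\lambda_1\le\lambda\le\lambda_0$, where $\lambda_0$ is a small constant. Choose a new $N$ such that $b$ lies between $(\lambda/\kappa)^{1/(2L-2)}$ and twice this number, and take the corresponding signal. Then $b\gtrsim h^{1/L}$ and $\lambda\asymp b^{2L-2}$. By \eqref{eq:energy},
\[
\|v\|\lesssim b^{2L-1},\qquad\int t^{2L}\,d|\mu^h|\lesssim b^{2L}.
\]
Since $q_{(2L-2,0)}>0$ and $b$ is small, the first bound yields
\[
\Big|\int t^{2L-2}e^{-|x|^2/2}\,d(\mu^h-\mu)\Big|\gtrsim b^{2L-2}.
\]
Replace the integrand by $g=\min\{|t|,Sb\}^{2L-2}e^{-|x|^2/2}$, with $S\ge k_0$. By the second bound, the integral changes by $O(S^{-2}b^{2L-2})$. So the lower bound persists for a large constant $S$. The supremum and Lipschitz constant of $g$ are $O(b^{2L-3})$, and hence $\|\mu^h-\mu\|_\flat\gtrsim b\gtrsim h^{1/L}$.

If $\lambda\ge\lambda_0$, take any $\mu\in\mathcal M_L$ of unit mass. Either $\mu^h=0$, or $|H*(\mu-\mu^h)|=\lambda$ at an active node. Since $H$ is bounded by one and $1$-Lipschitz, the error is at least $\min\{1,\lambda_0\}$. This completes the lower bound in (ii).

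\emph{Step 5: small $\lambda$ under the sign constraint.} Let $0\le\lambda<h^2$ and use the signal of Step 3. If $\lambda\ge b^{2L}$, then \eqref{eq:energy} gives $D(\mu^h)\lesssim b^{2L}$. Otherwise it gives $\|v\|\lesssim b^{2L}$, and we use the coordinate of $v$ belonging to $y_1^2$. Since $\mu^h\ge0$, both cases yield
\[
\int y_1^2\,d\mu^h\lesssim b^{2L}\le\theta^2h^2 .
\]
By \eqref{eq:moire}, the mass within $b/4$ of $\Xi$ is $O(\theta^2)$, which is at most $1/2$ for small $\theta$. The test function of Step 3 gives an error of at least $b/8$.

\emph{Step 6: the upper bound.} Let $\mu\in\mathcal M_L$ be arbitrary and $\lambda=h^2$. Following the product construction of \cite{MC}, put
\[
\eta_\mu=1-\prod_l\big(1-e^{-|x-\xi_l|^2/(2L)}\big).
\]
Then $0\le\eta_\mu\le1$ and $\eta_\mu=1$ on $\Xi$. This function is a bounded linear combination of Gaussians $e^{-s|x-x_0|^2/2}$ with $1/L\le s\le1$. Each of them is the convolution of $G$ with a Gaussian of bounded $L^2$-norm. With $\rho=\|G*(\mu^h-\mu)\|$, it follows that
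\[
J(\mu^h)\ge\tfrac12\rho^2+\lambda\|\mu^h_-\|_{TV}+\lambda\int\eta_\mu\,d\mu^h
\ge\tfrac12\rho^2+\lambda\|\mu^h_-\|_{TV}+\lambda\|\mu\|_{TV}-C\lambda\rho .
\]
Distributing each peak over the vertices of its cell with multilinear weights shows that $J(\mu^h)\le Ch^4+\lambda\|\mu\|_{TV}$. Hence $\rho+\|\mu^h_-\|_{TV}\lesssim h^2$. Proposition~\ref{prop:stability}(b), with $u=\mu^h_+$ and $r=h^{1/L}$, finishes the proof. \qed

\subsection{Proofs of Proposition~\ref{prop:stability} and Theorem~\ref{thm:main}}\label{app:stability}

In case (a), write $\psi_x=\psi_{h,x}$ and choose $r_0=Ch$ so that $\psi_x$ is supported in the $\varrho$-ball of radius $r_0$ about $x$. In case (b), put $\psi_x=\delta_x$ and $r_0=0$. For small $h_0$ we have $\int w\,d\psi_x\gtrsim1$. So \eqref{eq:A} with $P=1$ gives $\|u\|_{TV}\lesssim1$.

Define the even integers
\[
m_1=2,\quad m_l=2^{l-1}\ (l\ge2)\quad\text{in case (a)},\qquad m_l=2\quad\text{in case (b)}.
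\]
In both cases $n:=\sum_{l\le L}m_l\le p$. In case (a), $m_l=m_1+\dots+m_{l-1}$ for $l\ge2$.

Let $s_*=1+\operatorname{diam}_\varrho Q$. Fix a peak $\xi$ and a scale $0<s\le s_*$. Number the peaks by increasing $\varrho$-distance from $\xi=\xi_1$, and put $t_l=\max\{s,\varrho(\xi,\xi_l)\}$. Define
\[
P(x)=\prod_l\Big(\frac{\varrho(x,\xi_l)}{t_l}\Big)^{m_l},\qquad
\overline P(x)=\prod_l\Big(\frac{\varrho(x,\xi_l)+r_0}{t_l}\Big)^{m_l}.
\]
Then $P\le\overline P(x)$ on $\supp\psi_x$. Let $\chi$ be the product of those factors of $P$ for which $\varrho(\xi,\xi_l)\ge s$. Both $P$ and $\chi$ are polynomials in $z$ of degree at most $n$ with coefficients $O(s^{-n})$. For any such polynomial $W$ and $s\ge r$, assumption \eqref{eq:A} gives
\begin{equation}\label{eq:test}
\Big|\int Ww\,d(\nu-\mu)\Big|\lesssim r^ps^{-n}\le(r/s)^2 .
\end{equation}

\emph{Step 1: the basic estimate.} We claim that
\begin{equation}\label{eq:basic}
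\int\overline P\,du\lesssim(r/s)^2\qquad(r\le s\le s_*).
\end{equation}
In case (b) this is \eqref{eq:test}, because $P$ vanishes on $\Xi$. Consider case (a), and let $R$ be a large constant.

If $\varrho(x,\Xi)\ge Rr_0$, then $Pw$ varies on $\supp\psi_x$ by a relative amount $O(1/R+h)$. The atom $\psi_x$ has mass one and bounded total variation. For large $R$ and small $h_0$, therefore,
\[
\int Pw\,d\psi_x\ge\tfrac12P(x)w(x)\gtrsim\overline P(x).
\]

Suppose instead that $\varrho(x,\xi_k)<Rr_0$ for some $k$. The ratios $(\varrho(x,\xi_l)+r_0)/t_l$ are then $O(1)$ for $l>k$, $O(r/t_k)$ for $l=k$, and $O(t_k/s)$ for $l<k$. For $k\ge2$ this gives
\[
\overline P(x)\lesssim(t_k/s)^{m_1+\dots+m_{k-1}}(r/t_k)^{m_k}=(r/s)^{m_k}\le(r/s)^2 .
\]
For $k=1$ the bound $\overline P(x)\lesssim(r/s)^2$ is immediate. Also $|\int Pw\,d\psi_x|\lesssim\overline P(x)$.

Thus $\int Pw\,d\psi_x\ge c\overline P(x)-C(r/s)^2$ for every $x$. Integrating against $u$ and using \eqref{eq:test} proves \eqref{eq:basic}.

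\emph{Step 2: concentration near the peaks.} Let $\pi(x)$ be a $\varrho$-nearest peak to $x$. Suppose that $\pi(x)=\xi$ and $\varrho(x,\Xi)\ge s$. Then $\varrho(x,\xi_l)\ge t_l/2$ for all $l$, so $P(x)\gtrsim1$. Summing \eqref{eq:basic} over the choices of $\xi$ gives
\[
u\{x:\varrho(x,\Xi)\ge s\}\lesssim(r/s)^2\qquad(s\ge r).
\]
Integration in $s$ yields
\begin{equation}\label{eq:conc}
\int\varrho(x,\Xi)\,du(x)\lesssim r .
\end{equation}
In particular $\|u-\pi_\#u\|_\flat\lesssim r$. The function $1/w$ is bounded and Lipschitz. It therefore remains to prove $\|\sigma\|_\flat\lesssim r$ for the measure $\sigma=w\cdot(\pi_\#u-\mu)$, which is supported on $\Xi$.

\emph{Step 3: local balance of mass.} We have $\chi(\xi)=1$, and $\chi$ vanishes at all peaks at $\varrho$-distance at least $s$ from $\xi$. On any ball of radius $O(s)$ about $\xi$, the function $\chi$ is bounded and $O(1/s)$-Lipschitz, because each factor is. It follows that $\chi$ is bounded and $O(1/s)$-Lipschitz on the whole set $\Xi$. We claim that
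\begin{equation}\label{eq:balance}
\Big|\int\chi\,d\sigma\Big|\lesssim r/s\qquad\text{for every peak $\xi$ and every }0<s\le s_* .
\end{equation}
For $s<r$ this is trivial. For $s\ge r$ it follows from \eqref{eq:test}, \eqref{eq:basic} and \eqref{eq:conc}, once we show that
\begin{equation}\label{eq:pointwise}
\Big|\int\chi w\,d\psi_x-(\chi w)(\pi(x))\Big|\lesssim\frac{\varrho(x,\Xi)+r}{s}+\overline P(x).
\end{equation}

If $\varrho(x,\xi)\le2s+r_0$, then $\supp\psi_x$ and $\pi(x)$ lie within $O(s)$ of $\xi$, and the Lipschitz bound gives \eqref{eq:pointwise}.

Otherwise, every factor of $P$ omitted from $\chi$ is at least one on $\supp\psi_x$. So $\chi\le P\le\overline P(x)$ there, which bounds the integral. The term $(\chi w)(\pi(x))$ is bounded, and it vanishes unless $\varrho(\pi(x),\xi)<s$. In that case $\varrho(x,\Xi)\ge s$. This proves \eqref{eq:pointwise}.

\emph{Step 4: transport.} Suppose that $\sigma'$ is obtained from $\sigma$ by moving signed masses between peaks at total cost $O(r)$, where cost means absolute mass times distance. By the Lipschitz bound on $\Xi$, the measure $\sigma'$ also satisfies \eqref{eq:balance}.

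If $\sigma'$ has at least two atoms, let $\xi$ be one of them and let $s$ be its $\varrho$-distance to the nearest other atom. The corresponding $\chi$ equals one at $\xi$ and zero at all other atoms of $\sigma'$. Hence $|\sigma'(\{\xi\})|\lesssim r/s$, and moving this mass to the nearest atom costs $O(r)$.

After at most $L-1$ such moves, at most one atom remains. Its mass is $O(r)$ by \eqref{eq:balance} with $s=s_*$, for which $\chi=1$. Thus $\|\sigma\|_\flat\lesssim r$, and Proposition~\ref{prop:stability} is proved.

\emph{Step 5: proof of Theorem~\ref{thm:main}.} Since $X$ covers $\Xi$, Proposition~\ref{prop:consistency} shows that the minimum in \eqref{eq:nnls} is at most $\varepsilon+Kh^p$. Hence
\[
\|\Phi(\nu-\mu)\|\le2\varepsilon+Kh^p\lesssim r^p,
\]
and \eqref{eq:main} follows from case (a).

For \eqref{eq:bary}, let $\xi$ be the peak in question, $\gamma_\xi$ its amplitude and $\mathcal N$ its set of nodes. Let $s$ be its $\varrho$-distance to the nearest other peak, with $s=1$ if $L=1$. If $s<r$, both bounds follow from $\|u\|_{TV}\lesssim1$. So let $s\ge r$, and note that $P=\chi\,\varrho(\cdot,\xi)^2/s^2$.

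Let $g$ be either $1$ or $(x-\xi)\cdot e/s$, with $e$ a unit vector. The differential of $z$ is injective with a uniform lower bound. We can therefore choose $\widetilde g$, affine in $z$, with $\widetilde g(\xi)=O(1)$ and slope $O(1/s)$, such that $Y=\widetilde g\chi w$ has the same value and gradient as $g$ at $\xi$. The second derivatives of $Y$ are $O(s^{-2})$ within $O(s)$ of $\xi$.

For $x\in\mathcal N$ we have $\chi(x)\gtrsim1$. The symmetric stencil reproduces affine functions, so
\[
\Big|\int Y\,d\psi_x-g(x)\Big|\lesssim\frac{(\varrho(x,\xi)+r_0)^2}{s^2}\lesssim\overline P(x).
\]
For $x\in X\setminus\mathcal N$ we have $\varrho(x,\xi)\gtrsim s$, and hence $|Y|\lesssim\overline P(x)$ on $\supp\psi_x$. Finally, $\int Y\,d\mu=\gamma_\xi g(\xi)$. Combining these facts with \eqref{eq:basic}, and with \eqref{eq:test} for $W=\widetilde g\chi$, we obtain
\[
\Big|\sum_{x\in\mathcal N}u_xg(x)-\gamma_\xi g(\xi)\Big|\lesssim(r/s)^2 .
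\]
The two choices of $g$ give \eqref{eq:bary}. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

\emph{Step 1: no peak is lost.} Refinement does not change $U$. Every point of a cube $T'\subset U$ has points of $U$ at all distances up to $h_{T'}/2$. So all sufficiently small subcubes of $T'$ are fine, and step a) terminates. A fine cube satisfies $Mh_T\le2\sqrt d$, and hence $h_T\le1/p$ for large $C_1$.

Suppose that $\Xi\subset U$. Assign each peak $\xi_l$ to a cube $T$ containing it, and add $\gamma_l\beta(\xi_l/h_T-k)$ to $u_{T,k}$. By Proposition~\ref{prop:consistency} this $u$ is feasible, and every assigned cube has $u(T)\ge\gamma$. Thus $\Xi\subset U_m$ for all $m$, whatever the number of peaks.

\emph{Step 2: contraction.} Let $P(x)=\prod_l\varrho(x,\xi_l)^2$ and $E=\max_UP$, and let $T$ be fine. Each peak satisfies $2^{i-1}\le|x_T-\xi_l|<2^{i+2}$ for at most three integers $i$. Since $2p>3L$, some shell \eqref{eq:shell} that meets $U$ has an index $i$ for which this holds for no peak.

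Let $y\in U$ lie in that shell. For every $l$, the numbers $|y-x_T|$ and $|\xi_l-x_T|$ differ by a factor of at least two. Therefore
\[
|y-\xi_l|\ge\tfrac13\big(|y-x_T|+|\xi_l-x_T|\big)\ge\tfrac13\big(Mh_T+|\xi_l-x_T|\big).
\]
Put $\Pi(s)=\prod_l(\varrho(x_T,\xi_l)+s)^2$. We have shown that $\Pi(Mh_T)\lesssim P(y)\le E$. In particular $h_T^p\le h_T^{2L}\lesssim E/M$.

The cube $T$ and the supports of its atoms lie within $\varrho$-distance $C_2h_T$ of $x_T$, for a constant $C_2$. The polynomial $\Pi$ has nonnegative coefficients. For $M\ge C_2$ and any point $x$ within that distance,
\begin{equation}\label{eq:osc}
|P(x)-P(x_T)|\le\Pi(C_2h_T)-\Pi(0)\le\frac{C_2}{M}\,\Pi(Mh_T)\lesssim\frac EM .
\end{equation}
Since $h_T\lesssim1/M$ and $P(x_T)\le E$, the same bound holds for $Pw$. Each atom $\psi$ of $T$ therefore satisfies
\[
\int Pw\,d\psi\ge P(x_T)w(x_T)-CE/M .
\]

Let $u$ be feasible and $\nu=\sum_{T,k}u_{T,k}\psi_{h_T,h_Tk}$. Then $\|\Phi(\nu-\mu)\|\lesssim\varepsilon+E/M$. Since $P$ has degree $2L\le p$ in $z$ and vanishes on $\Xi$, assumption \eqref{eq:A} gives
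\[
\sum_Tu(T)P(x_T)\lesssim\varepsilon+E/M .
\]
A cube that survives step c) has $u(T)\ge\gamma$ for some feasible $u$. With \eqref{eq:osc}, this shows that on every surviving cube
\[
P\le\frac C\gamma\Big(\varepsilon+\frac EM\Big)\le\frac E2+\frac{C\varepsilon}{\gamma},
\]
provided that $C_1\ge2C$. Here $C$ does not depend on $M$. Initially $E\lesssim1$, and iteration proves \eqref{eq:enclosure}.

\emph{Step 3: the number of cubes.} We use a counting fact. Suppose that, seen from each point of a finite set $Z\subset\R^d$, the other points occupy at most $n$ dyadic shells. Then $|Z|\le C_d^{\,n}$, where $C_d$ depends only on $d$.

This is clear for $n=0$. In general, split $Z$ into at most $C_d$ parts of diameter less than $\frac14\operatorname{diam}Z$. Each point of $Z$ has another point of $Z$ at distance at least $\frac12\operatorname{diam}Z$. The shell containing that second point has no point from the part of the first. Each part thus satisfies the hypothesis with $n-1$, and induction applies.

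Let $Z\subset U$ be the set of centres after step a). The initial cubes are not fine. So every current cube $T$ has a parent that was not fine for some set containing the current $U$.

Consider the points of $Z$ at distance at least $8Mh_T$ from $x_T$. Their distances to $x_T$ and to the centre of the parent agree within a factor of two. Hence they lie in shells of the form \eqref{eq:shell} for the parent, and they occupy fewer than $2p$ of those. They therefore occupy at most $6p$ shells about $x_T$.

The other centres are at distances between $h_T/2$ and $8Mh_T$ from $x_T$, and occupy at most $\log_2M+6$ shells. Thus
\[
|Z|\le C_d^{\,6p+\log_2M+6}\le C\gamma^{-C}.
\]
\qed

\end{document}
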